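# WINDOWED HOT PATE: THE OPTIMAL RATE OF DIVERSITY TRANSFER BY VOTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hot PATE aggregates the response distributions of an ensemble by collecting one coordinated vote from each teacher and releasing a token only if its frequency passes a privacy threshold $T$. Its main theorem transfers a small constant fraction of the probability that $\tau=\mu T$ teachers share. We determine how close to $1$ this fraction can be. We first show that the original method transfers exactly $1-1/\mu$ in the worst case. We then introduce *windowed coordination*, which keeps the single vote, its marginal distribution and its privacy, and loses only a fraction $\exp(-\Theta(\min\{\mu-1,\sqrt\tau\}))$. Finally, we prove that with the same aggregator, no voting rule improves on this loss by more than a factor polynomial in $\mu$. In particular, when $1\ll\ln(1/\eta)\ll T$, the support of $(e+o(1))\,T\ln(1/\eta)$ teachers is necessary and sufficient to transfer a $1-\eta$ fraction. The original method needs $T/\eta$.

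## 1 INTRODUCTION

Much of what a generative model knows lies in how it spreads probability among acceptable responses. When the model is built from sensitive records, we would like to pass this distribution to a student while maintaining differential privacy (DP) (Dwork et al., 2006). The PATE framework (Papernot et al., 2017) obtains privacy from agreement among teachers that are built from disjoint data. Hot PATE (Cohen et al., 2026) extends it to teachers that hold distributions. For heterogeneous ensembles it takes the following form.

### The one-vote workflow

1. Each teacher $i\in[n]$ holds a distribution $\mathbf p^{(i)}$ over a finite vocabulary $V$.
2. Each teacher casts a vote $y_i\sim\mathbf p^{(i)}$. Teachers may share randomness, but they do not see one another's distributions or votes. Let $c_j=\sum_i\mathbb 1\{y_i=j\}$.
3. The aggregator draws token $j$ with probability $c_j/n$. It releases $j$ if $c_j>T$, and otherwise releases $\perp$.

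One teacher affects one vote, so a softened version of Step 3 is $(\varepsilon,\delta)$-DP with $T=O(\varepsilon^{-1}\log(1/\delta))$.

The main theorem of hot PATE concerns a token to which $c\ge\tau=\mu T$ teachers give probability at least $q$. With coordinated votes, this token is released with probability at least $\beta qc/n$, however small $q$ is. The early version of that paper gives $\beta=\ln(\mu)/(2\mu)$ (its Lemma 4), which never exceeds $1/(2e)$. The current version gives $\beta=0.17$ at $\mu=2$, and $\beta=\Theta(1)$ under DP (its Theorem 2). These bounds allow most of the shared probability to disappear at every generation step. This raises a question:

*How much of the shared probability can one vote per teacher carry past the threshold, and how should the teachers vote?*

**Overview** Section 2 defines voting rules and their *loss* $\eta=1-\beta$. In Section 3 we compute the loss of the original rule exactly. In Section 4 we introduce windowed coordination, in which the shared randomness nominates several candidates and the teachers divide their votes among them. Section 5 contains our main theorem, which shows that this rule has the best possible error exponent. The table summarizes the results, with $\ell=\ln(1/\eta)$ and $\eta\le1/2$ in the last column.

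| Voting rule | $\beta$ at $\tau=\mu T$ | $\tau$ for $\beta=1-\eta$ |
|---|---|---|
| Coordinated, previous analysis | $\ln(\mu)/(2\mu)$ | not attained |
| Coordinated (Theorem 1) | exactly $1-1/\mu$ | $\lceil T/\eta\rceil$ |
| Windowed, and best possible (Theorem 2) | $1-\exp(-\Theta(\min\{\mu-1,\sqrt\tau\}))$ | $\Theta(\ell(T+\ell))$ |

We also find the leading constants. The required support is $(e+o(1))T\ell$ when $1\ll\ell\ll T$, and $(e/2+o(1))\ell^2$ when $\ell\gg T$. Section 6 gives the resulting DP guarantees. Proofs are in Appendix A.

**Related work** The problem, the definition of diversity preservation and the use of coordinated votes are due to Cohen et al. (2026). Coordinated sampling goes back to Kish & Scott (1971) and underlies MinHash (Broder, 1997). Agreement probabilities of Poisson couplings are analyzed by Angel & Spinka (2019) and Li & Anantharam (2021). Phan et al. (2026) couple many distributions so as to produce few distinct values. Bavarian et al. (2020) prove that classical correlated sampling has optimal worst-case pairwise agreement. Our lower bound, like theirs, uses random supports, but our objective is different: windowed coordination lowers pairwise agreement in order to put more votes above the threshold.

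Poisson points lying under a scaled weight vector are used for sketching by Christiani (2020), and random selection from a shared candidate list is used for compression by Havasi et al. (2019). Our rule combines these two devices. The trimmed mean in Theorem 1 is also the target of consensus sampling (Kalai et al., 2025), which evaluates every model's probability of a proposed response. Here it arises from votes alone.

## 2 VOTING RULES AND DIVERSE AGGREGATION

Write $c_{j,q}=|\{i:p^{(i)}_j\ge q\}|$.

**Definition 1** (Diversity preservation; Cohen et al., 2026). An aggregation method with output distribution $\mathbf P$ on $V\cup\{\perp\}$ is *diversity-preserving* with parameters $(\tau,\beta,\gamma)$ if, for all inputs, tokens $j$ and $q\in[0,1]$,
$$c_{j,q}\ge\tau\ \Longrightarrow\ P_j\ge\beta\,\frac{c_{j,q}}n\,q,\qquad\text{and}\qquad P_j\le\frac\gamma n\sum_ip^{(i)}_j .$$

**Definition 2** (Voting rule and loss). A *voting rule* specifies, for every $n$ and $V$, a random variable $\rho$ independent of the data and maps $f_1,\dots,f_n$ such that $f_i(\mathbf p,\rho)\sim\mathbf p$ for every $\mathbf p$. Teacher $i$ votes $y_i=f_i(\mathbf p^{(i)},\rho)$. For integers $\tau>T\ge1$, the *loss* $\eta(\tau,T)$ of the rule is the least $\eta$ such that, for all $n$, $V$, inputs, $j$ and $q$,
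$$c_{j,q}\ge\tau\ \Longrightarrow\ \mathbb E\big[c_j\mathbb 1\{c_j>T\}\big]\ge(1-\eta)\,c_{j,q}\,q. \tag{1}$$

The variable $\rho$ includes any coins used by individual teachers. Different teachers may follow different strategies, and a rule may be designed for particular $\tau$ and $T$. Throughout, $\mu=\tau/T$.

In the one-vote workflow, $P_j=\mathbb E[c_j\mathbb 1\{c_j>T\}]/n$ and $\mathbb E[c_j]=\sum_ip_j^{(i)}$. The workflow therefore preserves diversity with $\gamma=1$, and its best parameter $\beta$ is exactly $1-\eta(\tau,T)$.

## 3 ENSEMBLE COORDINATION REVISITED

Hot PATE draws independent $u_j\sim\mathrm{Exp}[1]$ for $j\in V$ and sets $y_i=\arg\max_jp^{(i)}_j/u_j$. We show that, for each token, the threshold costs this rule at most the probabilities of $T$ teachers.

**Theorem 1** (exact transfer of coordinated votes). *Fix a token $j$, and let $x_{(1)}\ge\dots\ge x_{(n)}$ be the values $p_j^{(i)}$ in sorted order. For every integer $T\ge0$, coordinated votes satisfy*
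$$\mathbb E\big[c_j\mathbb 1\{c_j>T\}\big]\ \ge\ \sum_{s>T}x_{(s)}.$$
*The loss of this rule is exactly $\eta(\tau,T)=T/\tau$.*

At $\mu=2$ this raises $\beta$ from $0.17$ to $1/2$ with no change to the algorithm. Applying the theorem to just the $c_{j,q}$ supporting teachers, who cast $c_{j,q}$ votes in total, gives
$$\Pr[c_j>T]\ge(1-T/c_{j,q})\,q. \tag{2}$$

**Remark 1** (the earlier transfer lemma). Lemma 1 in the early version of hot PATE states that $\Pr[c_j\ge p\,c_{j,q}]\ge\frac12\ln(1/p)\,q$. This cannot hold for $p<e^{-2}$, because for identical teachers the left side can equal $q$. Inequality (2) gives the bound $(1-p)q$ for all $p$. We do not use the earlier lemma.

## 4 WINDOWED COORDINATION

Coordinated votes are spent unevenly. A token with very small $u_j$ receives far more votes than it needs, while a token with larger $u_j$ receives a few votes that are then discarded. Algorithm 1 treats all candidates in a window of width $\lambda$ equally.

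**Algorithm 1:** WindowedSamples

> **Input:** distributions $(\mathbf p^{(i)})_{i\in[n]}$ and a width $\lambda\ge0$.
>
> 1. For each $j\in V$, draw an independent unit-rate Poisson process $\Pi_j$ on $(0,\infty)$. These processes are shared. Let $u_j=\min\Pi_j$.
> 2. The *candidates* of teacher $i$ are the pairs $(j,u)$ with $u\in\Pi_j$ and $u\le\lambda p^{(i)}_j$.
> 3. A teacher that has candidates picks one uniformly, using its own independent coins, and votes for its token.
> 4. A teacher $i$ with no candidate votes for $\arg\max_jp^{(i)}_j/u_j$.
>
> **Output:** the histogram of votes.

This is a voting rule. The number of candidates of teacher $i$ is $\mathrm{Poi}(\lambda)$, and given this number their tokens are independent samples from $\mathbf p^{(i)}$. Given that there is no candidate, the variables $u_j/p_j^{(i)}-\lambda$, for $j$ in the support, are independent exponentials with rates $p^{(i)}_j$. In both cases $y_i\sim\mathbf p^{(i)}$. Setting $\lambda=0$ recovers the original rule.

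**Lemma 1** (diversity transfer by windows). *Let $\lambda>0$. If*
$$\tau\ge1+(1+e\lambda)\big(T+\sqrt{2T\lambda}+2\lambda\big),$$
*then Algorithm 1 has loss $\eta(\tau,T)\le(1+2\lambda)e^{-\lambda}$.*

For example, with $T=100$ and $\lambda=10$, a support of $\tau=4644$ gives $\beta\ge0.999$. By Theorem 1, the original rule needs $\tau=100{,}000$ for the same guarantee.

The constant $e$ has a simple explanation when $T$ is large. A window can fail by being empty, which has probability $e^{-\lambda}$. It can also fail by holding more than $\mu$ candidates, so that the votes are spread too thinly. This has probability roughly $e^{-\lambda}(e\lambda/\mu)^\mu$. The two risks balance at $\lambda=\mu/e$. The proof of the lower bound shows that every voting rule faces these same two risks.

## 5 THE OPTIMAL RATE OF TRANSFER

Draw $N\sim\mathrm{Poi}(\lambda)$. Let $Z=0$ if $N=0$, and otherwise let $Z\sim\mathrm{Bin}(\tau-1,1/N)$. Define
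$$\Psi(\tau,T)=\inf_{\lambda\ge0}\Pr[Z<T].$$
Let $\eta^*$ be the infimum of $\eta(\tau,T)$ over all voting rules. Let $\eta^{\rm win}$ be its infimum over the widths $\lambda$ in Algorithm 1.

**Theorem 2** (optimal diversity transfer). *Let $\tau>T\ge1$ be integers, $\mu=\tau/T$ and $K=\lceil4\mu\rceil+2$.*

1. *The optimal loss and the loss of windowed coordination satisfy*
$$\frac{\Psi(\tau,T)}{2K^4}\ \le\ \eta^*\ \le\ \eta^{\rm win}\ \le\ 2K^4\,\Psi(\tau,T).$$
2. *Both $\ln(1/\eta^*)$ and $\ln(1/\eta^{\rm win})$ are $\Theta(\min\{\mu-1,\sqrt\tau\})$, with absolute constants.*
3. *As $\mu\to\infty$, the ratio of these two logarithms tends to $1$, uniformly in $T$. Each equals*
$$(1+o(1))\,\frac\mu e\quad\text{if }\mu/T\to0,\qquad\qquad(1+o(1))\sqrt{\frac{2\tau}e}\quad\text{if }\mu/T\to\infty.$$

The original rule remains a good choice in two situations. The first is when the support barely exceeds the threshold.

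**Lemma 2** (small support). *Every voting rule has $1-\eta(\tau,T)\le4(1-1/\mu)$.*

The second is when one rule must serve all values of $\tau$.

**Lemma 3** (tuning is necessary). *For every voting rule and every $T\ge1$, $\sum_{\tau>T}\eta(\tau,T)=\infty$.*

Thus no single rule has loss $O(\tau^{-1-c})$ for a constant $c>0$. Any rule with exponentially small loss must be chosen with $\tau$ in mind, as the width in Algorithm 1 is.

## 6 PRIVATE AGGREGATION OF THE HISTOGRAMS

Two inputs are neighbors if they differ in one teacher's distribution. For fixed $\rho$, their histograms differ by moving at most one vote. As observed by Cohen et al. (2026), any DP aggregator of histograms therefore gives a DP sampler. This holds for every voting rule.

### 6.1 HOMOGENEOUS ENSEMBLES

The homogeneous aggregator of hot PATE uses a noisy maximizer with additive error below $L$. It returns $j$ whenever $c_j\ge n/2+2L$, and only if $c_j>n/2$. Here a token needs a majority, so we keep $\lambda=0$. Inequality (2) gives the transfer bound, and Markov's inequality gives $\gamma=2$.

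**Corollary 1.** *For $\mu>1$, this aggregator with coordinated votes is diversity-preserving with $\tau=\mu(n/2+2L)$, $\beta=1-1/\mu$ and $\gamma=2$.*

This exceeds the earlier value $\beta=\frac12\ln\mu$ throughout the relevant range $1<\mu\le2$.

### 6.2 HETEROGENEOUS ENSEMBLES

To retain the small loss, the aggregator should not subtract a noise margin from frequencies that are above the threshold. Algorithm 2 achieves this with a recursion of the kind used by Cohen et al. (2021) and Desfontaines et al. (2022).

**Algorithm 2:** SoftThreshold

> 1. Set $\psi(0)=0$ and $\psi(c+1)=\min\{c+1,\ \psi(c)+2,\ e^\varepsilon\psi(c)+\delta\}$.
> 2. Return token $j$ with probability $\big(1-\frac2{\varepsilon n}\big)\psi(c_j)/n$. Return $\perp$ with the remaining probability.

**Lemma 4** (private diversity preservation). *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, $T=2\lceil\varepsilon^{-1}\ln(1/\delta)\rceil+\lceil1/\varepsilon\rceil$ and $n\ge\tau>T$. Any voting rule followed by Algorithm 2 is $(\varepsilon,\delta)$-DP. It is diversity-preserving with support $\tau$, $\beta=(1-\frac2{\varepsilon n})(1-\eta(\tau,T))$ and $\gamma=1$.*

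Combining this with Lemma 1 gives the following.

**Corollary 2.** *For $\eta\in(0,1/2]$, windowed coordination gives an $(\varepsilon,\delta)$-DP sampler that uses one vote per teacher and is diversity-preserving with*
$$\tau=O\Big(\log\tfrac1\eta\cdot\big(\tfrac1\varepsilon\log\tfrac1\delta+\log\tfrac1\eta\big)\Big),\qquad\beta\ge1-\eta-\frac2{\varepsilon n},\qquad\gamma=1.$$

**Remark 2** (the last term). A term of order $1/(\varepsilon n)$ is unavoidable when $\gamma=1$ and $\delta\le1/(2en)$. If all teachers are certain of token $j$, the output differs from $j$ with probability at most $1-\beta$. After $g=\lfloor1/\varepsilon\rfloor$ teachers switch to another token, this probability is at least $g/n$. Group privacy gives $g/n\le e(1-\beta)+eg\delta$, so $1-\beta\ge g/(2en)$.

## CONCLUSION

One vote per teacher can transfer nearly all of the probability that teachers share. The original coordination loses exactly a $T/\tau$ fraction in the worst case. Windowed coordination makes the loss exponentially small and attains the optimal exponent. Our lower bounds cover all voting rules in the one-vote workflow, in the worst case over ensemble size and vocabulary. They do not cover additional rounds of interaction or aggregators that reweight the surviving votes. We have not evaluated the new rule on language models.

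## A PROOFS

Besides Chernoff and Stirling bounds, we use three standard facts.

- **Mecke equation** (Last & Penrose, 2017). For a Poisson process $\Pi$ with intensity $\nu$ and a measurable $g\ge0$, $\mathbb E\sum_{z\in\Pi}g(z,\Pi)=\int\mathbb E\,g(z,\Pi\cup\{z\})\,d\nu(z)$.
- **Binomial comparison** (Hoeffding, 1956). If $X$ is a sum of $m$ independent Bernoulli variables whose means average to $\bar w$, then $\mathbb E\,g(X)\le\mathbb E\,g(\mathrm{Bin}(m,\bar w))$ for every convex $g$.
- **Medians** (Kaas & Buhrman, 1980). A binomial variable is at least the floor of its mean with probability at least $1/2$. By taking limits, the same holds for a Poisson variable.

### A.1 Coordinated votes

The proof represents the voters for a token as the survivors in a shock model of Marshall & Olkin (1967). It was suggested by the connection between min-stable exponential laws and infinitely divisible processes (Mai & Scherer, 2014).

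*Proof of Theorem 1.* Put $x_i=p^{(i)}_j$ and discard the teachers with $x_i=0$. For tokens $l\ne j$, let $r_{il}=p^{(i)}_l/x_i$. Given $u_j=t$, teacher $i$ votes for $j$ exactly when $u_l>t\,r_{il}$ for all $l\ne j$, up to null events.

On a separate probability space, take for each $l\ne j$ an independent unit-intensity Poisson process of points (time, height) in $(0,\infty)^2$. A point of process $l$ with height $z$ eliminates every teacher $i$ with $z\le r_{il}$. Let $S_t$ be the set of teachers not eliminated by time $t$. Teacher $i$ is eliminated at rate $\sum_{l\ne j}r_{il}=(1-x_i)/x_i$.

Fix $t>0$, and let $H_l$ be the least height that appears in process $l$ by time $t$. The variables $tH_l$ are independent $\mathrm{Exp}[1]$, and $i\in S_t$ exactly when $tH_l>t\,r_{il}$ for all $l\neq j$. So $S_t$ has the law of the set of voters for $j$ given $u_j=t$. Hence $c_j$ has the law of $|S_U|$, where $U\sim\mathrm{Exp}[1]$ is independent of the processes.

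Let $\sigma=\inf\{t:|S_t|\le T\}$. The sets $S_t$ decrease, so $|S_U|\le T$ exactly when $\sigma\le U$. Condition on this event and on the processes up to the stopping time $\sigma$. The processes restart afresh, and $U-\sigma$ is an independent $\mathrm{Exp}[1]$ variable. Each $i\in S_\sigma$ therefore survives until $U$ with probability $1/(1+(1-x_i)/x_i)=x_i$. Since $|S_\sigma|\le T$,
$$\mathbb E[c_j\mathbb 1\{c_j\le T\}]=\mathbb E\Big[\mathbb 1\{\sigma\le U\}\sum_{i\in S_\sigma}x_i\Big]\le\sum_{s\le T}x_{(s)}. \tag{3}$$
Subtracting from $\mathbb E[c_j]=\sum_ix_i$ proves the inequality. If $c_{j,q}\ge\tau$, then $\sum_{s>T}x_{(s)}\ge(c_{j,q}-T)q$, so the loss is at most $T/\tau$.

For equality, take $\tau$ teachers, each with probability $q$ on $j$ and $1-q$ on a token of its own. They are eliminated independently, so $|S_\sigma|=T$ almost surely. The middle expression in (3) is then $Tq\Pr[\sigma\le U]$. As $q\to0$, the elimination rates tend to infinity and $\Pr[\sigma\le U]\to1$. The lost fraction of $\tau q$ tends to $T/\tau$. □

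### A.2 Windowed votes

*Proof of Lemma 1.* Suppose $c_{j,q}\ge\tau$. Fix a teacher $i$ with $p^{(i)}_j\ge q$ and a set $I$ of $\tau-1$ other such teachers. Each point $u\in\Pi_j\cap(0,\lambda q]$ is a candidate of all these teachers. Let $E_u$ be the event that $i$ and at least $T$ members of $I$ pick it. These events are disjoint, and each implies $y_i=j$ and $c_j>T$.

Apply the Mecke equation to the sum of their conditional probabilities. After $u$ is inserted, teacher $s\in I\cup\{i\}$ has $1+N_s$ candidates, where $N_s\sim\mathrm{Poi}(\lambda)$ counts its original candidates. The $N_s$ may be dependent. Given the processes, the teachers pick $u$ independently, with probabilities $w_s=1/(1+N_s)$. Let $X$ count the members of $I$ that do so. Its law does not depend on $u$. Since $\mathbb E[w_i]=(1-e^{-\lambda})/\lambda$,
$$\Pr[y_i=j,\ c_j>T]\ \ge\ \lambda q\big(\mathbb E[w_i]-\Pr[X<T]\big)=q\big(1-e^{-\lambda}-\lambda\Pr[X<T]\big).$$
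Sum over the $c_{j,q}$ choices of $i$. For every $\lambda>0$ and $\tau>T$ we obtain
$$\eta(\tau,T)\le e^{-\lambda}+\lambda\sup\Pr[X<T], \tag{4}$$
where the supremum is over inputs and sets $I$.

Let $\bar N$ be the average of $N_s$ over $I$. By Jensen's inequality, $\mathbb E\,e^{\bar N}\le e^{\lambda(e-1)}$, so $\Pr[\bar N\ge e\lambda]\le e^{-\lambda}$. When $\bar N<e\lambda$, Jensen's inequality and the hypothesis show that the conditional mean $m$ of $X$ satisfies
$$m\ge\frac{\tau-1}{1+\bar N}\ge T+\sqrt{2T\lambda}+2\lambda.$$
This implies $(m-T)^2\ge2\lambda m$. By the Chernoff bound, the conditional probability of $X<T$ is at most $e^{-(m-T)^2/(2m)}\le e^{-\lambda}$. Thus $\Pr[X<T]\le2e^{-\lambda}$, and (4) completes the proof. □

For Theorem 2, set
$$M=\lceil4\mu\rceil=K-2,\qquad b=\lfloor(T-1)/M\rfloor .$$
Then $b+1\ge T/M$ and $T-b\ge T/2$. Define
$$h_t(w)=\Pr[\mathrm{Bin}(\tau-1,w)\le t],\qquad F_t(x)=h_t(1/x)\ \ (x\ge1),\qquad F_t(0)=0,$$
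and let $G_t(\lambda)=\mathbb E\,F_t(N)$ for $N\sim\mathrm{Poi}(\lambda)$. In this notation, $\Psi=\inf_\lambda\{e^{-\lambda}+G_{T-1}(\lambda)\}$. For $t\ge T-1-b$, Markov's inequality gives
$$1-h_t(w)\le\frac{\tau w}{T-b}\le\frac{Mw}2,\qquad\text{and hence}\qquad F_t(x)\ge\frac12\ \text{ for }x\ge M. \tag{5}$$

**Lemma 5** (small shifts). *Let $\lambda\ge1$ and let $t$ be an integer.*

(a) *If $t\ge T-1-b$, then $\mathbb E\,F_t(N+1)\le K\,G_t(\lambda)$.*

(b) *If $t\ge T-1$, then $G_t(\lambda)\le2K\,G_{t-b}(\lambda)$.*

*Proof.* (a) For $x<M$ we have $\Pr[N=x]\le M\Pr[N=x+1]$, so these values of $N$ contribute at most $MG_t(\lambda)$. For $x\ge M$, (5) gives $F_t(x+1)\le1\le2F_t(x)$, so the remaining values contribute at most $2G_t(\lambda)$.

(b) By (a), it suffices to show $F_{t-b}(x+1)\ge F_t(x)/2$. This is trivial for $x=0$, and it follows from (5) for $x\ge M$. For $1\le x<M$, obtain $\mathrm{Bin}(\tau-1,\frac1{x+1})$ from $\mathrm{Bin}(\tau-1,\frac1x)$ by deleting each success with probability $\frac1{x+1}$. If there were at most $t$ successes, the number that remain is stochastically at most $t-\mathrm{Bin}(t,\frac1{x+1})$. This is at most $t-b$ with probability at least $1/2$, because $b\le\lfloor t/(x+1)\rfloor$. □

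*Proof of the upper bound in Theorem 2(1).* We may assume $\Psi<1/4$, since otherwise the bound exceeds $1$. For $\lambda<1$ we have $e^{-\lambda}>1/4$. For $\lambda>M$, (5) and the median bound give $G_{T-1}(\lambda)\ge1/4$. So the infimum defining $\Psi$ is attained at some $\lambda\in[1,M]$, and we use this width.

Let $g(x)=\max\{T+b-x,0\}/(b+1)$. This function is convex, and on nonnegative integers
$$\mathbb 1\{x<T\}\le g(x)\le K\,\mathbb 1\{x\le T-1+b\}.$$
The function $B(w)=\mathbb E\,g(\mathrm{Bin}(\tau-1,w))$ is also convex, since its second derivative is a nonnegative combination of second differences of $g$. Let $X$ be as in (4), and let $\bar w$ be the average of $w_s$ over $I$. Apply the binomial comparison conditionally on the processes, and then Jensen's inequality:
$$\Pr[X<T]\le\mathbb E\,B(\bar w)\le\mathbb E\,B\Big(\frac1{1+N}\Big)\le K\,\mathbb E\,F_{T-1+b}(N+1)\le2K^3G_{T-1}(\lambda).$$
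The last step uses both parts of Lemma 5. Since $\lambda\le K$, inequality (4) gives $\eta^{\rm win}\le2K^4\Psi$. □

### A.3 Lower bounds

The three lower bounds share a setup. Fix a voting rule with loss $\eta=\eta(\tau,T)$. The vocabulary consists of a set $V_0$ and one extra token. For nonempty $S\subseteq V_0$, let $\mathbf p_S$ be uniform on $S$. For fixed $\rho$, put
$$w(j,S)=\frac1n\big|\{i:f_i(\mathbf p_S,\rho)=j\}\big|.$$
Almost surely, $\sum_{j\in S}w(j,S)=1$ for every $S$.

Given $k$-sets $S_1,\dots,S_\tau$ that contain $j$, draw $i_1,\dots,i_\tau$ independently and uniformly from $[n]$. Let $C$ count the indices $s$ with $f_{i_s}(\mathbf p_{S_s},\rho)=j$. Then $\mathbb E[C]=\tau/k$. Given $\rho$, $C$ is a sum of independent Bernoulli variables with means $w(j,S_s)$.

The $i_s$ are distinct except with probability at most $\tau^2/n$. When they are distinct, $C$ equals $c_j$ for the input that gives $\mathbf p_{S_s}$ to teacher $i_s$ and places all other teachers on the extra token. So (1), with $q=1/k$, implies
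$$\mathbb E[C\,\mathbb 1\{C\le T\}]\le\eta\tau/k+\tau^3/n. \tag{6}$$
This remains true when $j$ and the sets are chosen at random, independently of $\rho$. The estimates below hold for almost every fixed $\rho$ and do not depend on $n$. We may therefore let $n\to\infty$ and omit the last term of (6).

*Proof of the lower bound in Theorem 2(1).* Let $|V_0|=k^2$ and $t=T-1-b$. Choose $j\in V_0$ uniformly. Choose two independent uniform $k$-sets containing $j$. Use the first for $b+1$ of the sets $S_s$, and the second for the other $\tau-b-1$.

Fix $\rho$. For a uniform $k$-subset $S$ of $V_0$, define
$$\alpha_j=\mathbb E[w(j,S)\mid j\in S],\qquad\theta_j=\mathbb E[h_t(w(j,S))\mid j\in S].$$
Given $j$, the two groups vote independently. The first casts $(b+1)\alpha_j$ votes for $j$ in expectation. The second has at most $\tau-1$ members, so it casts at most $t$ votes for $j$ with probability at least $\theta_j$. In that event $C\le T$. Hence
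$$\mathbb E[C\,\mathbb 1\{C\le T\}\mid\rho]\ge\frac{b+1}{k^2}\sum_j\alpha_j\theta_j. \tag{7}$$

Let $W=\{j:\theta_j\le1/2\}$. This set plays the role of the window. For $j\in W$, (5) gives $1/2\le1-\theta_j\le M\alpha_j/2$, so $\alpha_j\ge1/M$. For $j\notin W$, we have $\theta_j>1/2\ge1/M$. Since $\Pr[j\in S]=1/k$,
$$\frac Mk\sum_j\alpha_j\theta_j\ \ge\ \frac1k\sum_{j\notin W}\alpha_j+\frac1k\sum_{j\in W}\theta_j\ =\ \mathbb E_S\Big[\sum_{j\in S\setminus W}w(j,S)+\sum_{j\in S\cap W}h_t(w(j,S))\Big].$$
If $S\cap W$ is empty, the first sum equals $1$. If $|S\cap W|=x\ge1$, some $j\in S\cap W$ has $w(j,S)\le1/x$, so the second sum is at least $F_t(x)$. The right side is therefore at least
$$\Gamma_k:=\min_{W\subseteq V_0}\Big\{\Pr[S\cap W=\emptyset]+\mathbb E\,F_t(|S\cap W|)\Big\}.$$
Together with (6) and (7), this gives
$$\eta\ge\frac{b+1}{\tau M}\,\Gamma_k\ge\frac{\Gamma_k}{\mu M^2}\ge\frac{\Gamma_k}{K^3}.$$

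Let $W_k$ attain $\Gamma_k$. Pass to a subsequence of $k\to\infty$ along which $|W_k|/k\to\lambda\in[0,\infty]$. The variable $|S\cap W_k|$ is hypergeometric with mean $|W_k|/k$, and its variance is at most its mean.

If $\lambda=\infty$, this variable tends to infinity in probability, so $\liminf\Gamma_k\ge1/2$ by (5). If $\lambda<\infty$, its $r$th factorial moment tends to $\lambda^r$ for every $r$. It then converges in law to $\mathrm{Poi}(\lambda)$, and $\Gamma_k\to e^{-\lambda}+G_t(\lambda)$. This limit is at least $1/e$ when $\lambda<1$, and at least $\Psi/(2K)$ when $\lambda\ge1$, by Lemma 5(b). Since $\Psi\le1$, every case gives $\eta\ge\Psi/(2K^4)$. □

*Proof of Lemma 2.* Let $|V_0|=v$ and $k=2$. Choose $j$ uniformly, and let $S_s=\{j,l_s\}$ with independent uniform $l_s\ne j$. Given $\rho$ and $j$, we have $\tau-C\sim\mathrm{Bin}(\tau,z_j)$, where $z_j$ is the average of $w(l,\{j,l\})$ over $l\ne j$.

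The two weights of each pair sum to $1$, so $\sum_{j\in W}z_j\ge\binom{|W|}2/(v-1)$ for every $W\subseteq V_0$. Taking $W=\{j:z_j\le z\}$ gives $\Pr_j[z_j\le z]\le2z+1/v$.

Put $d=\tau-T$, and let $U_{(d)}$ be the $d$th smallest of $\tau$ independent uniform variables on $[0,1]$. Its mean is $d/(\tau+1)$. Therefore
$$\Pr[C>T]=\Pr[z_j<U_{(d)}]\le\frac{2d}{\tau+1}+\frac1v.$$
By (6), $(1-\eta)\tau/2\le\mathbb E[C\,\mathbb 1\{C>T\}]\le\tau\Pr[C>T]$. Letting $v\to\infty$ gives $1-\eta\le4d/\tau$. □

*Proof of Lemma 3.* Let $|V_0|=k^2$. Choose $j$ uniformly, and let all the $S_s$ be independent uniform $k$-sets containing $j$. With $\alpha_j$ as above, $C\sim\mathrm{Bin}(\tau,\alpha_j)$ given $\rho$ and $j$. For $\tau>T$, (6) becomes
$$k\,\mathbb E\big[\alpha_j\Pr[\mathrm{Bin}(\tau-1,\alpha_j)<T]\big]\le\eta(\tau,T).$$
For $1\le\tau\le T$, the left side equals $1$. The expression inside the expectation is the probability that trial $\tau$, in a sequence of independent trials with success probability $\alpha_j$, is one of the first $T$ successes. Summing over $\tau\le m$, for fixed $m$, gives
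$$k\,\mathbb E\min\{\mathrm{Bin}(m,\alpha_j),T\}\le T+\sum_{\tau>T}\eta(\tau,T).$$

Every $k$-set $S$ contains a token with $w(j,S)\ge1/k$. That token has $\alpha_j\ge a_k:=1/\big(k\binom{k^2-1}{k-1}\big)$. So fewer than $k$ tokens have $\alpha_j<a_k$, and the left side is at least $(k-1)\,\mathbb E\min\{\mathrm{Bin}(m,a_k),T\}$. This bound does not depend on $n$, and it tends to $(k-1)T$ as $m\to\infty$. Since $k$ is arbitrary, the series diverges. □

### A.4 The exponent

*Proof of Theorem 2(2) and (3).* Write $F=F_{T-1}$, which is nondecreasing.

We first bound $\Psi$ from below. Fix an integer $x\ge1$ and $\lambda_0>0$. For $\lambda\le\lambda_0$, $\Pr[Z<T]\ge e^{-\lambda_0}$. For $\lambda>\lambda_0$,
$$\Pr[Z<T]\ge F(x)\Pr[\mathrm{Poi}(\lambda)\ge x]\ge F(x)\Pr[\mathrm{Poi}(\lambda_0)=x].$$
Using $x!\le e\sqrt x\,(x/e)^x$, we get
$$\Psi\ge e^{-\lambda_0}\min\Big\{1,\ \frac{F(x)\,(e\lambda_0/x)^x}{e\sqrt x}\Big\}.$$
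We make two choices.

- Take $x=\lceil\mu\rceil+1$ and $\lambda_0=x/e$. Markov's inequality gives $F(x)\ge1-\mu/x\ge1/x$. So $\Psi\ge e^{-x/e}/(e\,x^{3/2})$.
- Take $x=\lceil\sqrt{2\tau}\rceil+1$ and $\lambda_0=x/\sqrt e$. Then $F(x)\ge(1-1/x)^\tau\ge e^{-\tau/(x-1)}\ge e^{-x/2}$, while $(e\lambda_0/x)^x=e^{x/2}$. So $\Psi\ge e^{-x/\sqrt e}/(e\sqrt x)$.

By part (1),
$$\ln\frac1{\eta^*}\le\min\Big\{\frac\mu e+O(\log 2\mu),\ \ \sqrt{\frac{2\tau}e}+O(\log\tau)\Big\}. \tag{8}$$

*Part (2).* For $\mu\ge8/7$, (8) is $O(\min\{\mu-1,\sqrt\tau\})$. For $\mu<8/7$, Lemma 2 gives $1-\eta^*\le4(1-1/\mu)\le1/2$, so $\ln(1/\eta^*)\le8(\mu-1)$.

In the other direction, take $\lambda=c\min\{\mu,\sqrt\tau\}$ for a small absolute constant $c$. Recall that $\sqrt\tau\ge\sqrt\mu$. Once $\mu$ exceeds a large absolute constant, the hypothesis of Lemma 1 holds and gives $\ln(1/\eta^{\rm win})\ge\lambda/2$. For bounded $\mu$, take $\lambda=0$. Theorem 1 then gives $\ln(1/\eta^{\rm win})\ge\ln\mu=\Omega(\mu-1)$.

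*Part (3).* By part (1), the two logarithms differ by $O(\log\mu)$. By part (2), both are $\Omega(\sqrt\mu)$. Their ratio therefore tends to $1$ uniformly in $T$.

If $\mu/T\to0$, the hypothesis of Lemma 1 holds for some $\lambda=(1-o(1))\mu/e$. The resulting bound matches (8).

If $\mu/T\to\infty$, then $T=o(\sqrt\tau)$. Fix $s>0$, and put $\tau'=(1-e^{-s})(\tau-1)$ and $\lambda=\sqrt{2\tau'/e}$. The exponential Markov inequality gives $F(x)\le e^{sT-\tau'/x}$ for $x\ge1$. The function $x^2\ln(e\lambda/x)$ has maximum $e\lambda^2/2=\tau'$, attained at $x=\lambda\sqrt e$. Hence
$$\Pr[N=x]\,F(x)\le e^{-\lambda}(e\lambda/x)^x\,e^{sT-\tau'/x}\le e^{sT-\lambda}.$$
Sum this over $1\le x<e\lambda$. The events $N=0$ and $N\ge e\lambda$ each have probability at most $e^{-\lambda}$. Thus $\Psi\le(2+e\lambda)e^{sT-\lambda}$, and part (1) gives
$$\ln(1/\eta^{\rm win})\ge\big(\sqrt{1-e^{-s}}-o(1)\big)\sqrt{2\tau/e}.$$
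Since $s$ is arbitrary, this matches (8). □

### A.5 Private aggregation

*Proof of Lemma 4.* Put $\zeta=2/(\varepsilon n)$. Since $n>T>2/\varepsilon$, we have $\zeta<1$. Let $\Delta(c)=c-\psi(c)\ge0$ and $D(c)=(e^\varepsilon-1)\psi(c)+\delta$. The recursion reads
$$\psi(c+1)-\psi(c)=\min\{1+\Delta(c),\ 2,\ D(c)\}\in[0,2].$$

For privacy, move one vote. Only the token that gains the vote can become more likely, and its new probability is at most $e^\varepsilon$ times the old one plus $\delta/n$. The outcome $\perp$ has probability at least $\zeta$, because $\sum_j\psi(c_j)\le n$. Its probability grows by at most $2/n=\varepsilon\zeta$, and hence by a factor of at most $e^\varepsilon$. Summing over the outcomes in any event proves $(\varepsilon,\delta)$-DP.

For diversity, let $c_0=\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$. While $D(c)\le1$ we have $D(c+1)=e^\varepsilon D(c)$, so $D(c_0)\ge1$. From then on each increment of $\psi$ is at least $1$. Thus $\Delta$ stays at most $c_0$, and $D$ reaches $2$ within $\lceil1/\varepsilon\rceil$ further steps. After that, $\Delta(c+1)=\max\{\Delta(c)-1,0\}$. It follows that $\psi(c)=c$ for all $c\ge2c_0+\lceil1/\varepsilon\rceil=T$. Therefore
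$$\frac{1-\zeta}n\,\mathbb E[c_j\mathbb 1\{c_j>T\}]\ \le\ P_j\ \le\ \frac1n\,\mathbb E[c_j]=\frac1n\sum_ip_j^{(i)},$$
and the claim follows from (1). □
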